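\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Combining Black-Box Learners of Heterogeneous Treatment Effects:\\
From Subpopulation Guarantees to Plug-in Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners of the conditional average treatment effect (CATE) are hard to
compare because their target is never observed. The usual validation methods
therefore need accurate estimates of nuisance functions. We show that
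black-box learners can be combined without any assumption that these
functions are learnable. We consider binary treatments and outcomes under
unconfoundedness and overlap. Suppose that one of $K$ learners, given $n$
observations, is accurate on every sufficiently large subpopulation, both for
the true treatment and outcome mechanism and for mechanisms that vary with the
covariates by at most a given tolerance. We construct a plug-in learner,
fitted by lowering a factual loss, whose error is within a constant factor of
that learner's error, plus a chosen slack. For fixed tolerance and slack it
uses $O(n^2\log 2K)$ observations, and we prove that the exponent $2$ cannot
be lowered, even for $K=2$. With zero tolerance, $O(n^{7/2}+n^2\log K)$
observations suffice. For binary covariates, we also show that global
minimizers of size-penalized TARNet and DragonNet losses compete with every
such learner at once, using a sample that is polynomial in its circuit size.
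\end{abstract}

\section{INTRODUCTION}
A practitioner who wants to estimate a conditional average treatment effect
(CATE) can choose among many algorithms, each designed for a different kind of
data-generating process (DGP). In supervised learning, such a choice is
settled on held-out data. This is not directly possible for treatment effects,
since no unit reveals both of its potential outcomes.

Curth and van der Schaar (2021) take this difficulty as their starting point
and ask what can be said about the choice in advance. They compare plug-in
learners, which subtract two fitted outcome regressions, with two-step
learners, which regress a pseudo-outcome on the covariates. Their bounds favor
the doubly robust (DR) learner, as the plug-in bound is small only when both
outcome regressions are estimated well. In their experiments, however, plug-in
networks with a shared representation are often competitive.

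This leaves two questions. If some learner in a collection suits the DGP, can
factual data recover its accuracy when we do not know which learner it is or
why it works? And can a plug-in learner succeed when the regressions that it
subtracts cannot be learned? We answer both positively for learners that we
call \emph{reliable}. Such a learner stays accurate when the population is
restricted to a subgroup, and it is accurate when the covariates are (nearly)
irrelevant. Throughout, treatment and outcome are binary, and unconfoundedness
and overlap hold.

\paragraph{Contributions}
First, we prove that a reliable learner turns the CATE error of any plug-in
fit into a reduction of its factual loss (Theorem~\ref{thm:key}). This gives a
meta-learner that combines $K$ black boxes, one of which is reliable, with
polynomially many calls to them. At fixed accuracy and fixed positive
tolerance, it needs $O(n^2\log 2K)$ observations when the black boxes need $n$
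(Theorem~\ref{thm:upper}).

Second, we show that the exponent $2$ is optimal in this setting, among all
procedures and already for two learners (Theorem~\ref{thm:lower}). If either
part of reliability is dropped, no sample size suffices
(Proposition~\ref{prop:nec}).

Third, we remove the need to supply candidates. For binary covariates, a shared
network that globally minimizes a size-penalized factual loss competes with
every reliable learner, at a sample size polynomial in the circuit size of that
learner (Theorem~\ref{thm:net}). This holds with or without a propensity head.

\subsection{Related Work}
Meta-learners for the CATE were developed by K\"unzel et al.\ (2019), Nie and
Wager (2021) and Kennedy (2023), among others. Data-driven selection was
studied by Rolling and Yang (2014) and Alaa and van der Schaar (2019). Lan and
Syrgkanis (2024) prove an oracle inequality for a DR validation loss, with a
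remainder given by a product of nuisance errors. When that product is small,
their approach needs far less data than ours. Our bounds contain no nuisance
error.

Several methods adjust nuisance fits so that a causal estimate becomes robust.
Examples are multiply robust weighting (Han and Wang, 2013), universal
adaptability (Kim et al., 2022), multi-accurate CATE estimation (Kern et al.,
2024), EP-learning (van der Laan et al., 2024) and adversarial moment
calibration (Gu, 2026). Their guarantees require that a propensity score,
density ratio or outcome regression be approximated by a supplied model. We
assume only that some algorithm estimates the effect itself.

Our technique builds on ideas from complexity theory. Improving a predictor
until a family of tests cannot tell its simulated labels from real ones
underlies the work of Trevisan et al.\ (2009), multicalibration
(H\'ebert-Johnson et al., 2018) and outcome indistinguishability (Dwork et
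al., 2021). Closest to us, Casacuberta et al.\ (2024) split a domain into
pieces on which the labels look independent of the input, and Marcussen et
al.\ (2025) use multicalibration to study tests that see many observations.
Vadhan (2017) and Kothari and Livni (2018) turn such tests into predictors by
replacing labels one at a time. B{\l}asiok et al.\ (2024) show that loss
minimization over networks yields multicalibration, because a violation can be
repaired by attaching a small network; we use this argument in
Section~\ref{sec:nets}. What we add is the use of a CATE learner as the test,
an interpolation that attains the optimal sample exponent, and the matching
lower bound.

\section{PROBLEM DEFINITION}
We observe independent copies of $(X,W,Y)\sim\PP$. The covariates $X$ lie in
an arbitrary measurable space and have law $\nu$. The treatment $W$ and the
outcome $Y$ are binary, and we call $Z=(W,Y)$ the \emph{label}. Let
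$\pi(x)=\PP(W=1\mid X=x)$ and $\mu_w(x)=\E[Y\mid X=x,W=w]$.

\begin{assumption}[Identification and overlap]
Consistency and unconfoundedness hold, and $\omega\le\pi(x)\le1-\omega$ for a
known $\omega\in(0,1/4]$.
\end{assumption}

This assumption is in force throughout, so the CATE is $\tau=\mu_1-\mu_0$. An
outcome in $[0,1]$ can be replaced by a Bernoulli variable with that mean. This
preserves $\tau$, and the conditions below then refer to the rounded data.

A \emph{mechanism} is a measurable map $q=(\pi_q,\mu_{0,q},\mu_{1,q})$ from the
covariate space to $[\omega,1-\omega]\times[0,1]^2$. It defines a label
distribution $q(z\mid x)$ and an effect $\tau_q=\mu_{1,q}-\mu_{0,q}$. We write
$\eta$ for the true mechanism and $\PP=(\nu,\eta)$. A plug-in learner outputs a
mechanism $q$. Its CATE error and its factual loss are
\[
\Err(q)=\int(\tau_q-\tau)^2\,d\nu,\qquad L(q)=-\E\log q(Z\mid X).
\]
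The loss splits as $L=L_W+L_Y$, the cross-entropies of the treatment and of the
observed outcome.

A \emph{learner} $\A$ maps a sample $\D$ of size $n$ and a point $x$ to a number
$\A(\D,x)\in[-1,1]$, possibly at random. Its \emph{risk} under $(\nu',q)$ is
$\E[(\A(\D,X)-\tau_q(X))^2]$, where $\D$ is drawn from $(\nu',q)$ and
$X\sim\nu'$ is independent of $\D$. We let every learner begin by permuting its
sample at random, which does not affect its risk.

A probability measure $\nu'$ is a \emph{$\rho$-subpopulation} if
$\nu'\le\nu/\rho$. An example is $\nu$ conditioned on a set of mass at least
$\rho$. Let $H(a,b)=\|\sqrt a-\sqrt b\|_2$ be the Hellinger distance. A
mechanism $q$ is \emph{$\delta$-flat} on a set if
$H(q(\cdot\mid x),q(\cdot\mid x'))\le\delta$ for all $x,x'$ in that set. When
no set is named, we mean the whole covariate space.

\begin{definition}[Reliability]
A learner is $(\epsilon,\delta,\rho)$-reliable at $\PP=(\nu,\eta)$ if, for
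every $\rho$-subpopulation $\nu'$, its risk is at most $\epsilon^2$ under
$(\nu',\eta)$ and under $(\nu',q)$ for every $\delta$-flat mechanism $q$.
\end{definition}

The first requirement follows from any guarantee that is uniform over covariate
distributions. The second asks the learner to succeed on problems that a
difference in means already solves. For tolerance $\delta=0$, these are
randomized trials with irrelevant covariates. In Appendix~\ref{app:dr} we check
both requirements for a DR-learner built from least squares. The definition
does not ask the learner to estimate a nuisance function, and $\eta$ need not
be close to flat.

Below, $C$ and the constants implied by $\lesssim$ depend only on $\omega$,
unless stated otherwise.

\section{A PLUG-IN META-LEARNER FOR BLACK BOXES}\label{sec:alg}
Suppose that a fit $q$ is nearly constant on a subgroup, and that $\tau_q$ is
wrong there. On real labels from the subgroup, a reliable learner returns
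roughly $\tau$. On labels simulated from $q$, it returns roughly $\tau_q$,
because the simulated mechanism is flat. The learner can therefore tell real
labels from simulated ones. We extract this ability as a correction to $q$.

\paragraph{The Correction Step}
The inputs are a mechanism $q$ with positive label probabilities, a partition
of the covariate space into cells, a learner $\A$, and a batch of $B$
observations. Let $\bar\phi=\arcsin 1$. On a cell containing fewer than $n$
batch points, set $u=0$. On every other cell, proceed as follows.
\begin{enumerate}
\item Call the first $n$ batch points in the cell $(X_i,Z_i)$,
$i=0,\dots,n-1$. Draw simulated labels $Z_i'\sim q(\cdot\mid X_i)$. Draw
$\phi\in[0,\bar\phi]$ with density proportional to $e^{-\phi}$.
\item Form $n$ mixed samples $\D^1,\dots,\D^n$ on the points
$X_1,\dots,X_{n-1}$. Independently for each sample and each point, $X_i$ gets
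the label $Z_i$ with probability $\sin^2\phi$ and $Z_i'$ otherwise. Fix an
independent random seed of $\A$ for each sample.
\item For $x$ in the cell and each label $z$, put
\begin{align*}
g(x,z)&=\frac1{4n}\sum_{l=1}^n
\Big(\A\big(\D^l\cup\{(x,z)\},X_0\big)-\tau_q(X_0)\Big)^2,\\
u(x,z)&=\frac{\sin\phi\cos\phi}{12}
\Big(g(x,z)-\sum_{z'}q(z'\mid x)\,g(x,z')\Big).
\end{align*}
\end{enumerate}
Then $|u|\le1/24$, and $q(z\mid x)(1+u(x,z))$ is a label distribution. Clip its
propensity score to $[\omega,1-\omega]$, keep its outcome regressions, and call
the result $q^+$. Write $\ell=\log(1+u)$. Clipping moves the propensity score
towards the true one, so for a fresh observation $(X,Z)$,
\begin{equation}\label{eq:gain}
L(q)-L(q^+)\ \ge\ \E_{X,Z}\,\ell(X,Z)\ \ge\
\E_{X,Z}\log\big(1+\ell(X,Z)\big).
\end{equation}

\paragraph{The Meta-learner}
The inputs are learners $\A_1,\dots,\A_K$ for samples of size $n$, a tolerance
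$\delta\in(0,1]$ and a slack $\gamma\in(0,1]$. Put $m=\lceil n/\gamma\rceil$
and $M=\lceil3/\delta\rceil^3$. Start from $q_0\equiv(1/2,1/2,1/2)$, and repeat
for $r=0,\dots,m-1$:
\begin{enumerate}
\item Divide $[0,\bar\phi]$ into $\lceil3/\delta\rceil$ equal intervals. Assign
$x$ to one of $M$ cells according to the intervals that contain
$\arcsin\sqrt{\cdot}$ of the three coordinates of $q_r(x)$.
\item On a fresh batch of size $B=Mm$, run the correction step with each
$\A_j$. This gives $\ell_j$ and $q^+_j$.
\item On $m\lceil\log 2K\rceil$ further observations, compute the average $S_j$
of $\log(1+\ell_j)$. Set $q_{r+1}=q^+_{\hat\jmath}$, where $\hat\jmath$
maximizes $S_j$.
\end{enumerate}
Return $\hat q=q_r$ for a uniformly random $r\in\{0,\dots,m-1\}$.

The procedure uses $N=m^2(M+\lceil\log 2K\rceil)$ observations and
$O(Nn(m+K))$ calls to the learners. Evaluating $\hat q$ at a new point takes at
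most $4nm$ calls. In the classification of Curth and van der Schaar (2021), it
is a plug-in learner that shares information between the nuisance tasks.

\section{THEORETICAL ANALYSES}
We first bound the CATE error of an arbitrary plug-in fit, then analyze the
meta-learner, and finally turn to lower bounds. All proofs are in the
supplement.

\begin{theorem}[CATE error and attainable factual improvement]\label{thm:key}
Let $\A$ be $(\epsilon,\delta,\rho)$-reliable at $\PP$. Run the correction step
with at most $M$ cells, on each of which $q$ is $\delta$-flat. Let
$\Psi=\E\log(1+\ell(X,Z))$, where the expectation is over the correction step
and a fresh observation. Then, with $c_0=960(1-e^{-\bar\phi})$,
\[
\Err(q)\ \le\ 12\epsilon^2+c_0\,n\Psi+\frac{4Mn}{B}+44M\rho,
\qquad\text{and}\qquad \Psi\le\E[L(q)-L(q^+)].
\]
\end{theorem}

The usual plug-in bound controls $\Err(q)$ by the errors of the two outcome
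regressions, and hence by $L(q)-L(\eta)$. That difference stays large when
$\eta$ cannot be learned. Theorem~\ref{thm:key} replaces it by $n$ times an
improvement that can actually be found. Since the loss is nonnegative, such
improvements must eventually become small.

\begin{theorem}[Combining black-box learners]\label{thm:upper}
Let $\hat q$ be the output of the meta-learner.
\begin{enumerate}
\item[(1)] If some $\A_j$ is $(\epsilon,\delta,\gamma/M)$-reliable at $\PP$,
then
\[
\E\,\Err(\hat q)\le12\epsilon^2+C\gamma,\qquad
N\lesssim(n/\gamma)^2\big(\delta^{-3}+\log K\big).
\]
\item[(2)] If the meta-learner is run with $\delta=\sqrt{\gamma/n}$ and some
$\A_j$ is $(\epsilon,0,\gamma/M)$-reliable at $\PP$, then
\[
\E\,\Err(\hat q)\le24\epsilon^2+C\gamma,\qquad
N\lesssim(n/\gamma)^{7/2}+(n/\gamma)^2\log K.
\]
\end{enumerate}
\end{theorem}

The meta-learner knows neither $j$ nor $\epsilon$, and the other learners may
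behave arbitrarily. The theorem does not say that $\hat q$ is close to $\eta$.
For instance, in a balanced trial with a constant effect, the difference in
means is reliable however irregular $\mu_0$ is. Both fitted regressions may
then be far from the truth, while their difference is accurate.

Part (2) gives a closure property. Consider finitely many classes of
mechanisms, each containing the constant ones. Suppose that class $j$ has a
learner with risk $O(n^{-a_j})$, $0<a_j\le1$, uniformly over the class and over
all covariate distributions. Taking $\gamma=1/n$ yields a single plug-in
learner with risk $O(N^{-a_j/7})$ on class $j$, for every $j$. Thus
distribution-free learnability at a polynomial rate is preserved under finite
unions of such classes. We do not claim that the factor $7$ is optimal.

\paragraph{The Price of Not Knowing the Right Learner}
At fixed accuracy, choosing between two regression algorithms costs a number of
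extra observations that does not grow with $n$. For CATE learners, the sample
size can have to be squared.

\begin{theorem}[The exponent $2$ is optimal]\label{thm:lower}
For every $\kappa\in(0,1)$ there is $c=c(\kappa,\omega)>0$ with the following
property. Let $\epsilon\in(0,1)$, $n\ge n_0(\kappa,\omega,\epsilon)$ and
$\rho\in(0,1]$. There are two learners for samples of size $n$, and a family of
distributions on a finite covariate space, such that:
\begin{enumerate}
\item[(1)] at each member of the family, one of the two learners is
$(\epsilon,c\epsilon,\rho)$-reliable;
\item[(2)] every learner that uses at most $n^{2-\kappa}$ observations has risk
at least $c$ at some member.
\end{enumerate}
\end{theorem}

Fix $\epsilon$ and $\gamma$ with $12\epsilon^2+C\gamma<c$, and take
$\delta=c\epsilon$ and $\rho=\gamma/M$. Theorem~\ref{thm:upper}(1) then gives
risk below $c$ on this family with $O(n^2)$ observations. The exponent there is
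therefore optimal, also among procedures that are not plug-in learners, know
the family, and have unlimited computation.

Neither part of reliability can simply be dropped.

\begin{proposition}\label{prop:nec}
There is $c=c(\omega)>0$ such that for every $\epsilon\in(0,1)$ there is an $n$
with the following property. For every $N$, there is a family of distributions
on which every learner with $N$ observations has worst-case risk at least $c$,
although:
\begin{enumerate}
\item[(1)] at each member, one of two fixed learners has zero risk under the
true mechanism on every subpopulation;
\item[(2)] at each member, one of two other fixed learners is
$(\epsilon,c\epsilon,1)$-reliable with $n$ observations.
\end{enumerate}
\end{proposition}

\section{CATE ESTIMATION WITH SHARED NETWORKS}\label{sec:nets}
Theorem~\ref{thm:key} applies to any fit that the correction step cannot
improve. A network that minimizes a penalized loss is such a fit, because the
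correction could have been built into it. So a reliable learner only has to
exist; it need not be known.

Let the covariates lie in $\{0,1\}^d$. A \emph{network} is a directed acyclic
graph in which each node applies the identity, the ReLU or the step function
$\mathbf 1\{\cdot\ge0\}$ to an affine function of inputs and earlier nodes.
Weights are arbitrary reals. The size $S(f)$ of a network $f$ counts its
non-input nodes and its edges. Three identity nodes serve as heads, and all
other nodes form a representation that is available to each of them. The heads
give $\pi_q$, clipped to $[\omega,1-\omega]$, and $\mu_{0,q},\mu_{1,q}$,
clipped to $[1/N,1-1/N]$.

Let $\hat L_W$ and $\hat L_Y$ be the empirical cross-entropies on $N$
observations. We consider the objectives
\[
\text{SNet-1:}\quad \hat L_Y(f)+N^{-1/4}S(f),\qquad\quad
\text{SNet-2:}\quad \hat L_W(f)+\hat L_Y(f)+N^{-1/4}S(f),
\]
where SNet-1 has no propensity head. The names follow Curth and van der Schaar
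(2021). The losses are their versions of TARNet (Shalit et al., 2017) and
DragonNet (Shi et al., 2019), here with a free architecture and a size penalty
in place of weight decay.

\begin{theorem}[One network competes with all reliable learners]\label{thm:net}
Let $\hat f$ minimize either objective over all networks, up to an additive
$N^{-1/4}$. Let $\gamma\in(0,1]$. Suppose that some learner for samples of size
$n$ is $(\epsilon,0,(\gamma/n)^4)$-reliable at $\PP$ and is computed by a
randomized Boolean circuit of size at most $T$, where $T\ge\max(n,d,2)$. Then
\[
\E\,\Err(\hat f)\le24\epsilon^2+C\gamma
\qquad\text{for all }N\ge(T/\gamma)^C.
\]
\end{theorem}

The estimator does not depend on the reliable learner or on $n$, $T$,
$\epsilon$ and $\gamma$. Consider any class of mechanisms that contains the
constants and on which the CATE is learnable in polynomial time for all
covariate distributions. On every such class, the same network estimator needs
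only polynomially many observations. It uses no pseudo-outcome, weighting or
balancing penalty. The proof does use sharing, since the correction reads both
outcome heads, and we make no claim about separately trained networks.

\section{CONCLUSION}
We showed that if one of several CATE learners is reliable, factual data
suffice to recover its accuracy up to a constant factor and a chosen slack, and
that a plug-in learner can do so. At fixed accuracy and positive tolerance, the
worst-case cost is a squaring of the sample size.

Three questions remain. For zero tolerance, our bounds leave the optimal
exponent between $2$ and $7/2$. We have not determined the best dependence on
$\delta$ and $\gamma$. Finally, Theorem~\ref{thm:net} concerns global
minimizers, and it does not say when gradient descent finds a network with the
same property.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
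\item Alaa, A. and van der Schaar, M. (2019). Validating causal inference
models via influence functions. \emph{ICML}.
\item B{\l}asiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2024).
Loss minimization yields multicalibration for large neural networks.
\emph{ITCS}.
\item Casacuberta, S., Dwork, C. and Vadhan, S. (2024). Complexity-theoretic
implications of multicalibration. \emph{STOC}.
\item Curth, A. and van der Schaar, M. (2021). Nonparametric estimation of
heterogeneous treatment effects: From theory to learning algorithms.
\emph{AISTATS}.
\item Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021).
Outcome indistinguishability. \emph{STOC}.
\item Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the
Vapnik--Chervonenkis dimension of concept classes parameterized by real
numbers. \emph{Machine Learning} 18.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric
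estimation. arXiv:2607.21541.
\item Han, P. and Wang, L. (2013). Estimation with missing data: Beyond double
robustness. \emph{Biometrika} 100.
\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N.
(2018). Multicalibration: Calibration for the (computationally-identifiable)
masses. \emph{ICML}.
\item Kennedy, E. H. (2023). Towards optimal doubly robust estimation of
heterogeneous causal effects. \emph{Electronic Journal of Statistics} 17.
\item Kern, C., Kim, M. P. and Zhou, A. (2024). Multi-CATE: Multi-accurate
conditional average treatment effect estimation robust to unknown covariate
shifts. Preprint.
\item Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022).
Universal adaptability: Target-independent inference that competes with
propensity scoring. \emph{PNAS} 119.
\item Kothari, P. K. and Livni, R. (2018). Improper learning by refuting.
\emph{ITCS}.
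\item K\"unzel, S. R., Sekhon, J. S., Bickel, P. J. and Yu, B. (2019).
Metalearners for estimating heterogeneous treatment effects using machine
learning. \emph{PNAS} 116.
\item Lan, H. and Syrgkanis, V. (2024). Causal Q-aggregation for CATE model
selection. \emph{AISTATS}.
\item Marcussen, C., Putterman, A. and Vadhan, S. (2025). Characterizing the
distinguishability of product distributions through multicalibration.
\emph{CCC}.
\item Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous
treatment effects. \emph{Biometrika} 108.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge
University Press.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models.
\emph{Statistics in Medicine} 16.
\item Rolling, C. A. and Yang, Y. (2014). Model selection for estimating
treatment effects. \emph{JRSS B} 76.
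\item Shalit, U., Johansson, F. D. and Sontag, D. (2017). Estimating individual
treatment effect: Generalization bounds and algorithms. \emph{ICML}.
\item Shi, C., Blei, D. and Veitch, V. (2019). Adapting neural networks for the
estimation of treatment effects. \emph{NeurIPS}.
\item Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting,
and efficiently simulating every high-entropy distribution. \emph{CCC}.
\item Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT}.
\item van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning
and DR-learning: A framework for oracle-efficient estimation of causal
contrasts. arXiv:2402.01972.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large
alphabets via best polynomial approximation. \emph{IEEE Transactions on
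Information Theory} 62.
\end{list}}

\appendix
\section*{SUPPLEMENTARY MATERIALS}

\section{ASSUMPTIONS AND ADDITIONAL ANALYSES}
\subsection{Flat Mechanisms}
\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(1)] Between any two points, the values of a $\delta$-flat mechanism
differ by at most $\delta$ in $\pi_q$, and by at most $2\delta/\omega$ in each
of $\mu_{0,q}$, $\mu_{1,q}$ and $\tau_q$.
\item[(2)] In the meta-learner, $q_r$ is $\delta$-flat on each cell.
\item[(3)] An $(\epsilon,0,\rho)$-reliable learner is
$(\epsilon+3\sqrt n\,\delta/\omega,\,\delta,\,\rho)$-reliable for every
$\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The $\ell_1$ distance between two label distributions is at most $2H$,
which gives the claim for $\pi_q$. If $\mu=a/(a+b)$ and $\mu'=a'/(a'+b')$, then
\[
\mu-\mu'=\frac{(a-a')(1-\mu')-(b-b')\mu'}{a+b}.
\]
Apply this in each arm, where $a+b\ge\omega$. The absolute changes in the two
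regressions sum to at most $2\delta/\omega$.

(2) Write the three coordinates as $\sin^2\alpha$, $\sin^2\beta_0$ and
$\sin^2\beta_1$. The square root of the label distribution is
\[
(\cos\alpha\cos\beta_0,\ \cos\alpha\sin\beta_0,\
\sin\alpha\cos\beta_1,\ \sin\alpha\sin\beta_1).
\]
Its squared line element is
$d\alpha^2+\cos^2\!\alpha\,d\beta_0^2+\sin^2\!\alpha\,d\beta_1^2$. A cube of
side at most $\bar\phi\delta/3$ thus has Hellinger diameter at most
$\sqrt2\,\bar\phi\delta/3<\delta$.

(3) Let $q$ be $\delta$-flat, and let $\bar q$ be constant and equal to one of
its values. Fix a $\rho$-subpopulation $\nu'$. Let $p$ and $\bar p$ be the
joint densities of the sample, the test point and the seed under $(\nu',q)$ and
$(\nu',\bar q)$. Squared Hellinger distance is subadditive over products, so
$H(p,\bar p)\le\sqrt n\,\delta$. For $G=|\A-\tau_{\bar q}|\le2$,
\[
\|G\sqrt p\|_2\le\|G\sqrt{\bar p}\|_2+2H(p,\bar p)
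\le\epsilon+2\sqrt n\,\delta .
\]
By (1), replacing $\tau_{\bar q}$ by $\tau_q$ adds at most $2\delta/\omega$.
The claim follows because $\omega\le1/4$.
\end{proof}

\subsection{Reliability of a DR-learner}\label{app:dr}
Take function classes for $\pi,\mu_0,\mu_1,\tau$ with ranges
$[\omega,1-\omega]$, $[0,1]$, $[0,1]$ and $[-1,1]$. Let each class contain the
constants in its range and have pseudo-dimension at most $v$. Fit the nuisance
functions by least squares on half of the sample, and regress the DR
pseudo-outcome on the other half.

For a bounded response with regression function $f^*$, uniform convergence
gives
\[
\E\|\hat f-f^*\|^2\lesssim\inf_f\|f-f^*\|^2+\sqrt{v/n}
\]
under every covariate distribution. By overlap, this also applies to the
regressions within each arm. Given the first half, the pseudo-outcome is
bounded and has regression function $\tau+b$, where
$|b|\le\omega^{-1}|\hat\pi-\pi|\sum_w|\hat\mu_w-\mu_w|$ (Kennedy, 2023). Both
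factors are bounded, so
\[
\E\|\hat\tau-\tau\|^2\lesssim\inf_f\|f-\tau\|^2+
\min\Big\{\E\|\hat\pi-\pi\|^2,\ \sum_w\E\|\hat\mu_w-\mu_w\|^2\Big\}+\sqrt{v/n}.
\]
Suppose that $\tau$ lies in its class, and that either $\pi$ or both $\mu_w$
lie in theirs. The bound is then $O(\sqrt{v/n})$ under $\eta$. Under a
$\delta$-flat mechanism, every function is within $O(\delta)$ of a constant.
Hence the learner is $(\epsilon,\delta,\rho)$-reliable for all $\delta$ and
$\rho$, with $\epsilon^2\lesssim\delta^2+\sqrt{v/n}$.

\section{PROOFS}
\subsection{Proof of Theorem \ref{thm:key}}
The second inequality is \eqref{eq:gain}. For the first, fix a cell $c$ of mass
$w_c>0$. Let $\nu_c$ be $\nu$ conditioned on the cell, and put
$\Err_c=\int(\tau_q-\tau)^2d\nu_c\le4$. Condition on the cell containing at
least $n$ batch points and on the fresh observation falling in it. Call that
observation $(X_n,Z_n)$, and give it a simulated label
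$Z_n'\sim q(\cdot\mid X_n)$. The triples $(X_i,Z_i,Z_i')$, $0\le i\le n$, are
then i.i.d., with $X_i\sim\nu_c$.

\paragraph{Interpolating between the labels}
Fix $\phi\in(0,\bar\phi)$ and put $t=\sin^2\phi$. For $b\in\{0,1\}^n$, let
$\D_b$ be the sample on $X_1,\dots,X_n$ with label $Z_i$ if $b_i=1$ and $Z_i'$
otherwise. Let $F(b)\in[0,1]$ be the average of
$(\A(\D_b,X_0)-\tau_q(X_0))^2/4$ over the seed of $\A$. Let the $b_i$ be
independent Bernoulli$(t)$ variables, and define, given the triples,
\[
\partial_i=\E_b[F\mid b_i=1]-\E_b[F\mid b_i=0].
\]
We use two standard facts about functions on the cube (O'Donnell, 2014,
Chapter 8):
\[
\frac{d}{dt}\E_bF=\sum_i\partial_i,\qquad
t(1-t)\sum_i\partial_i^2\le\E_bF^2\le\E_bF.
\]
The first is the chain rule. The second is Bessel's inequality for the
orthonormal functions $(b_i-t)/\sqrt{t(1-t)}$, whose inner products with $F$
are $\sqrt{t(1-t)}\,\partial_i$.

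Let $f(\phi)$ be the expectation of $F$ over both $b$ and the triples. Since
$\A$ permutes its sample, the $\partial_i$ are identically distributed.
Therefore
\begin{equation}\label{eq:bessel}
f'(\phi)=2n\sin\phi\cos\phi\;\E\partial_n,\qquad
t(1-t)\,\E\partial_n^2\le f(\phi)/n.
\end{equation}

\paragraph{Moments of the correction}
Let $V=g(X_n,Z_n)-g(X_n,Z_n')$. Given the triples, $V$ is an average of $n$
i.i.d.\ terms with mean $\partial_n$. Each term is a difference $F_1-F_0$ of
two variables in $[0,1]$, computed with the real and with the simulated $n$th
label. Since $(F_1-F_0)^2\le F_1+F_0$,
\[
t(1-t)\,\E(F_1-F_0)^2\le t\,\E F_1+(1-t)\,\E F_0=f(\phi).
\]
Together with \eqref{eq:bessel}, this gives $t(1-t)\E V^2\le2f(\phi)/n$.

The function $g$ does not depend on $Z_n'$. So $u=u(X_n,Z_n)$ is the average of
$V\sqrt{t(1-t)}/12$ over $Z_n'$. By \eqref{eq:bessel} and Jensen's inequality,
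\[
\E[u\mid\phi]=\frac{f'(\phi)}{24n},\qquad
\E[u^2\mid\phi]\le\frac{f(\phi)}{72n}.
\]
For $|u|\le1/24$, two applications of $\log(1+y)\ge y-y^2$ give
$\log(1+\log(1+u))\ge u-3u^2$. Hence
\[
\E[\log(1+\ell)\mid\phi]\ge\frac{f'(\phi)-f(\phi)}{24n}.
\]
Let $\Psi_c$ be the average of the left side over $\phi$, which has density
$e^{-\phi}/(1-e^{-\bar\phi})$. We have $e^{-\phi}(f'-f)=(e^{-\phi}f)'$ and
$e^{-\bar\phi}>1/5$. It follows that
\begin{equation}\label{eq:cell}
c_0n\Psi_c\ge40\big(e^{-\bar\phi}f(\bar\phi)-f(0)\big)\ge8f(\bar\phi)-40f(0).
\end{equation}

\paragraph{Using reliability}
Suppose that $w_c\ge\rho$, so that $\nu_c$ is a $\rho$-subpopulation. At
$\phi=0$ all labels are simulated. On the cell, $q$ agrees with a $\delta$-flat
mechanism, obtained by extending it with one of its values on the cell. Thus
$4f(0)\le\epsilon^2$. At $\phi=\bar\phi$ all labels are real, and
$(\tau_q-\tau)^2\le2(\A-\tau_q)^2+2(\A-\tau)^2$ gives
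$\Err_c\le8f(\bar\phi)+2\epsilon^2$. By \eqref{eq:cell},
\[
c_0n\Psi_c\ge\Err_c-12\epsilon^2 .
\]
If $w_c<\rho$, then \eqref{eq:cell} still gives
$c_0n\Psi_c\ge-40\ge\Err_c-44$. Such cells have total mass at most $M\rho$.

\paragraph{Summing over cells}
Let $a_c$ be the probability that cell $c$ contains at least $n$ batch points.
On the complementary event $\ell=0$ on the cell, so $\Psi=\sum_cw_ca_c\Psi_c$.
Moreover,
\[
w_c(1-a_c)=\sum_{i<n}\frac{i+1}{B+1}\,
\Pr\{\mathrm{Bin}(B+1,w_c)=i+1\}\le\frac nB .
\]
We conclude that
\[
c_0n\Psi\ge\sum_cw_ca_c\Err_c-12\epsilon^2-44M\rho
\ge\Err(q)-\frac{4Mn}B-12\epsilon^2-44M\rho .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
(1) Consider round $r$, and condition on everything before its
$v=m\lceil\log 2K\rceil$ validation observations. Let
$\Gamma_j=\E_{X,Z}\,\ell_j(X,Z)$. For every $j$, reliable or not,
\[
\E\,e^{v(S_j-\Gamma_j)}=\big((1+\Gamma_j)e^{-\Gamma_j}\big)^v\le1 .
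\]
By Jensen's inequality, $\E\max_j(S_j-\Gamma_j)\le(\log K)/v\le1/m$. Let $j^*$
index the reliable learner. Using \eqref{eq:gain} and
$S_{\hat\jmath}\ge S_{j^*}$, and removing the conditioning, we get
\[
\E[L(q_r)-L(q_{r+1})]\ge\E\,\Gamma_{\hat\jmath}\ge\E S_{j^*}-1/m .
\]
Given $q_r$, the expectation of $S_{j^*}$ is the quantity $\Psi$ of
Theorem~\ref{thm:key}. That theorem applies by Lemma~\ref{lem:flat}(2), with
$Mn/B\le\gamma$ and $M\rho=\gamma$. Hence
\[
\E\,\Err(q_r)\le12\epsilon^2+48\gamma+
c_0n\big(\E[L(q_r)-L(q_{r+1})]+1/m\big).
\]
Average over $r=0,\dots,m-1$. The losses telescope, with $L(q_0)=\log4$ and
$L(q_m)\ge0$. Since $n/m\le\gamma$,
\[
\E\,\Err(\hat q)\le12\epsilon^2+\big(48+c_0(1+\log4)\big)\gamma .
\]
The bound on $N$ follows from $N=m^2(M+\lceil\log 2K\rceil)$.

(2) By Lemma~\ref{lem:flat}(3), the learner is
$(\epsilon',\delta,\gamma/M)$-reliable with
$\epsilon'^2\le2\epsilon^2+18\gamma/\omega^2$. Apply part (1). \qed

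\subsection{Proof of Theorem \ref{thm:lower}}
We hide a confounder in a very large covariate space, as in Robins and Ritov
(1997), and we match moments, as in lower bounds for functional estimation
(e.g.\ Wu and Yang, 2016). A sparse graph lets about $n$ observations detect
that confounding is possible, while almost $n^2$ are needed to correct for it.
In this proof, constants may also depend on $\kappa$.

\paragraph{Two mechanisms with equal moments}
Let $k=\lceil2/\kappa\rceil$, and let $\pi(\theta)=e^\theta/4\in[1/4,3/4]$ for
$\theta\in[0,1]$. The functions $\theta^s$ and $\pi(\theta)\theta^s$,
$0\le s\le k$, are linearly independent. Their Gram matrix is thus invertible,
and some linear combination $h$ of them satisfies
\[
\int_0^1h\,\theta^s\,d\theta=\int_0^1h\,\pi\,\theta^s\,d\theta
=-\int_0^1\pi\,\theta^s\,d\theta\qquad(0\le s\le k).
\]
For $j\in\{0,1\}$, let $\eta_j$ have propensity score $\pi(\theta)$ and
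\[
\mu_0=\tfrac12+j\Delta h(\theta),\qquad\mu_1=\mu_0+j\Delta .
\]
Here $\Delta>0$ is a constant, small enough to keep both regressions in
$[1/4,3/4]$. The effect is $j\Delta$. By the choice of $h$, both
$\pi(\mu_1-\frac12)$ and $(1-\pi)(\mu_0-\frac12)$ are orthogonal to $\theta^s$.
Thus, for every label $z$,
\begin{equation}\label{eq:moments}
\int_0^1\theta^s\eta_0(z\mid\theta)\,d\theta
=\int_0^1\theta^s\eta_1(z\mid\theta)\,d\theta\qquad(0\le s\le k).
\end{equation}

\paragraph{The covariates}
Put $p=(\log n)/n^2$, and let $I$ be a large integer, chosen after $n$ and
$\rho$. Draw $\theta_1,\dots,\theta_I$ independently and uniformly from
$[0,1]$. Draw a graph $G$ on $\{1,\dots,I\}$ without loops, in which the edges
$\{a,b\}$ appear independently with probabilities $p(1+\theta_a\theta_b)$.

For $a\le b$, draw independent fair bits $R_{ab}$. For $a<b$, set
$R_{ba}=R_{ab}\oplus G_{ab}$. The covariate of individual $a$ is
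$(a,R_{a1},\dots,R_{aI})$. The covariates of a set of individuals determine the
subgraph induced on that set. Given this subgraph, they are independent of
$\theta$ and of the other edges.

Let $\nu$ be uniform on the $I$ individuals. Under hypothesis $j$, the
mechanism at a covariate with first entry $a$ is $\eta_j(\cdot\mid\theta_a)$.

Write $\Xi=G-p(\mathbf1\mathbf1^\top+\theta\theta^\top)$. Call the draw
\emph{good} if $\|\Xi\|_{\rm op}\le I^{2/3}$. A symmetric matrix with
independent, centered, uniformly bounded entries has norm $O(\sqrt I)$ with
probability tending to one (Vershynin, 2018, Section 4.4), and the diagonal of
$\Xi$ is bounded. So draws are good with probability tending to one as
$I\to\infty$. Our family consists of all good draws, under both hypotheses. We
take $I$ so large that
\[
I^{-1/3}/\rho\le p/n,\qquad I\ge n^5,\qquad\Pr\{\text{not good}\}\le1/n .
\]

\paragraph{The two learners}
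Let $\delta=c\epsilon$. Let $\bar W$ be the mean treatment in the first half of
the sample. Let $U$ be the average of
\[
p^{-1}\,G(X_i,X_l)\,(W_i-\bar W)(W_l-\bar W)
\]
over the pairs $i<l$ in the second half, where $G(X_i,X_l)$ is read from the
two covariates. The learner $\A_j$ returns $j\Delta$ if $U>2\delta^2$.
Otherwise it returns the difference of the arm means, or $0$ if an arm is
empty.

Fix a good draw, a $\rho$-subpopulation $\nu'$ and any mechanism $q$. As a
vector, $\nu'$ satisfies $\|\nu'\|_2^2\le\|\nu'\|_\infty\le1/(\rho I)$. For
independent $X,X'\sim\nu'$ and any function $|\psi|\le1$, it follows that
\[
\Big|p^{-1}\E[G(X,X')\psi(X)\psi(X')]-(\E\psi)^2-(\E\,\theta\psi)^2\Big|
\le\frac{I^{2/3}}{p\rho I}\le\frac1n .
\]
In particular, $\E\,G(X,X')\le3p$. Also
$\sum_a\nu'_a(\Xi\nu')_a^2\le I^{4/3}/(\rho I)^2\le p^2$, which gives
$\E[(\E[G(X,X')\mid X])^2]\le10p^2$. The variance formula for U-statistics now
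yields
\[
\operatorname{Var}(U\mid\bar W)\lesssim\frac1n+\frac1{n^2p}
\lesssim\frac1{\log n}.
\]
Take $\psi=\pi_q-\bar W$, and note that $\E(\bar W-\E\pi_q)^2\lesssim1/n$. We
obtain
\begin{equation}\label{eq:U}
U-\Cov_{\nu'}(\theta,\pi_q)^2\to0\quad\text{in probability},
\end{equation}
uniformly over good draws, $\rho$, $\nu'$ and $q$. By overlap, the difference of
the arm means converges to its population value with the same uniformity.

Suppose that $q$ is $\delta$-flat. Then
$|\Cov_{\nu'}(\theta,\pi_q)|\le\delta$ by Lemma~\ref{lem:flat}(1). By
\eqref{eq:U}, $\A_j$ returns the difference of the arm means with probability
tending to one. The population mean in arm $w$ is a weighted average of
$\mu_{w,q}$, so the difference is within $4\delta/\omega$ of every value of
$\tau_q$. The risk is at most $C\delta^2+o(1)$.

Suppose instead that $q=\eta_j$. If $\Cov_{\nu'}(\theta,\pi)>2\delta$, then
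$\A_j$ returns the exact effect with probability tending to one. Otherwise, the
population difference in means has bias
$\Cov_{\nu'}(\pi,\mu_0)/\{\E\pi\,(1-\E\pi)\}$. Since $\pi$ is increasing and
$\mu_0$ is Lipschitz in $\theta$, writing covariances with an independent copy
gives
\[
|\Cov_{\nu'}(\pi,\mu_0)|\le C\Cov_{\nu'}(\pi,\theta)\le2C\delta .
\]
Whichever of its two outputs $\A_j$ chooses, its risk is again at most
$C\delta^2+o(1)$. For small $c$ and large $n$, these risks are at most
$\epsilon^2$. This proves (1).

\paragraph{Indistinguishability}
Let $N\le n^{2-\kappa}$. Give the estimator the label of its test point as
well, so that it sees $N+1$ observations. Average over all draws, good or not.
The sampled individuals are distinct with probability $1-O(1/n)$. On this
event, the data can be generated from the labels and the induced subgraph by a
rule that is the same under both hypotheses.

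By \eqref{eq:moments} with $s=0$, the labels have the same law under both
hypotheses. Given the labels, the $\theta$-values of the sampled individuals
are independent. By \eqref{eq:moments}, each has the same first $k$ moments
under both hypotheses.

Change these $N+1$ conditional laws one at a time. At each step, condition on
the values $\theta_l$ of the other $N$ individuals. Only the edges at the
current individual depend on its value $\theta$. Their law is
$\bigotimes_{l=1}^N(\alpha+\theta\beta_l)$, where $\alpha$ is the
Bernoulli$(p)$ law and $\beta_l$ is a signed measure of $\ell_1$ norm
$2p\theta_l\le2p$. In this product, the coefficient of $\theta^s$ has $\ell_1$
norm at most $(2Np)^s$. The terms with $s\le k$ cancel between the two laws of
$\theta$. For large $n$, the total variation distance between the two
hypotheses is therefore at most
\[
O(1/n)+(N+1)\sum_{s>k}(2Np)^s
\lesssim\frac1n+n^2\big(2n^{-\kappa}\log n\big)^{k+1}=o(1).
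\]

Every real $y$ satisfies $y^2+(y-\Delta)^2\ge\Delta^2/2$. So the risk of any
estimator, averaged over the hypotheses and the draws, is at least
$\Delta^2/4-o(1)$. Draws that are not good contribute at most $4/n$. For large
$n$, some member of the family thus has risk at least $\Delta^2/8$. Taking
$c\le\Delta^2/8$ proves (2). \qed

\subsection{Proof of Proposition \ref{prop:nec}}
Use the mechanisms $\eta_0,\eta_1$ above with $k=1$. Let the covariate of
individual $a$ be $(a,V_a)$, where $V_a\sim\mathrm{Bernoulli}(\theta_a)$, and
let $\nu$ be uniform on the $I$ individuals. As $I\to\infty$,
$\Cov_\nu(V,\pi)$ converges in probability to
$c_1=\Cov(\theta,\pi(\theta))>0$. The family consists of the draws with
$\Cov_\nu(V,\pi)\ge c_1/2$, under both hypotheses.

By \eqref{eq:moments}, $(V,Z)$ has the same law under both hypotheses after
averaging over the draw. So the data have the same law whenever the sampled
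individuals are distinct. If $I$ is large compared with $N$, the last paragraph
of the preceding proof gives worst-case risk at least $\Delta^2/8$.

For (1), take the learners that always return $0$ and $\Delta$. For (2), take
$\A_0,\A_1$ from the preceding proof, with $U$ replaced by the squared sample
covariance of $V$ and $W$. Choose $c<c_1/4$ and $\delta=c\epsilon$. Under
$(\nu,\eta_j)$, the learner $\A_j$ returns $j\Delta$ with probability tending
to one. Under a $\delta$-flat mechanism, its risk is at most $C\delta^2+o(1)$,
as before. Both limits hold as $n\to\infty$, uniformly in $I$. The only
$1$-subpopulation is $\nu$, so (2) follows for small $c$. \qed

\subsection{Proof of Theorem \ref{thm:net}}
We identify a network with the mechanism that it computes. An \emph{extension}
of a network adds nodes and edges, and may designate new heads.

\paragraph{Building the correction into a network}
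We claim that every network $f$ with three heads has an extension $f^+$ with
\begin{equation}\label{eq:ext}
S(f^+)\le S(f)+\Lambda,\qquad
\Err(f)\le24\epsilon^2+C\gamma+c_0n\big(L(f)-L(f^+)\big),
\end{equation}
where $\Lambda=(T\log N/\gamma)^{C_1}$ and $C_1$ is a constant.

Let $\delta=\sqrt{\gamma/n}$. Partition the covariates by the dyadic cube, of
side between $\delta^2/8$ and $\delta^2/4$, that contains the three clipped
heads. The squared Hellinger distance between label distributions is at most
their $\ell_1$ distance, which within a cube is at most four times the side. So
$f$ is $\delta$-flat on each cell. There are $M\lesssim(n/\gamma)^3$ cells, and
$\rho=(\gamma/n)^4$ gives $M\rho\lesssim\gamma$.

Apply Lemma~\ref{lem:flat}(3), and then Theorem~\ref{thm:key} with
$B=\lceil Mn/\gamma\rceil$. Some realization $q^+$ of the correction step
lowers the loss by at least the average amount. It satisfies the second
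inequality in \eqref{eq:ext}, with $q^+$ in place of $f^+$. Fix this
realization, including its batch, labels, angles and seeds.

It remains to approximate $q^+$ by an extension. ReLU nodes compute the clipped
heads. The binary digits of a number $y\in[0,1]$ are obtained by repeating
$b=\mathbf1\{y\ge1/2\}$, $y\leftarrow2y-b$. So $O(\log N)$ nodes give the cell
of $x$ exactly, along with $O(\log N)$ digits of each head.

Step nodes simulate Boolean gates. For each cell, the four values $g(x,z)$ are
obtained from $4n$ copies of the learner's circuit, in which all inputs other
than $x$ are fixed. Since $|u|\le1/24$, the three coordinates of $q^+(x)$ are
Lipschitz functions of these four values and of the heads. They are given by a
fixed number of arithmetic operations and a clipping, with denominators bounded
away from zero. Arithmetic on $O(\log N)$ digits therefore computes them to
within $N^{-2}$. The added size is at most $MnT(\log N)^{O(1)}\le\Lambda$.

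Clipping the outcome regressions to $[1/N,1-1/N]$ raises the loss by $O(1/N)$.
After clipping, an error of $N^{-2}$ also changes it by $O(1/N)$. Since
$n/N\le\gamma$, this proves \eqref{eq:ext}.

\paragraph{Uniform convergence}
Goldberg and Jerrum (1995) prove the following. If a class of sets has $k$ real
parameters, and membership is decided by $t$ arithmetic operations and
comparisons, then its VC dimension is $O(kt)$.

Fix a graph of size $S\le N$, with its activations and heads. For a given label,
each cross-entropy is a monotone function of one head and is bounded by
$C\log N$. Its superlevel sets therefore form a class of VC dimension $O(S^2)$.
Since $d\le N$, there are at most $e^{CS\log N}$ such graphs. Apply the VC
inequality, take a union bound over graphs and sizes, and integrate over the
level. With probability at least $1-1/N$, all networks of size at most $N$
satisfy
\begin{equation}\label{eq:unif}
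|\hat L_W(f)-L_W(f)|+|\hat L_Y(f)-L_Y(f)|\le CS(f)N^{-1/2}\log^2N .
\end{equation}
We work on this event, as its complement contributes at most $4/N$ to the risk.
Comparing $\hat f$ with a constant network gives $S(\hat f)\le CN^{1/4}$. All
networks below have size at most $N$ if the exponent in $N\ge(T/\gamma)^C$ is
large enough.

\paragraph{SNet-2}
Apply \eqref{eq:ext} to $f=\hat f$. By the near-optimality of $\hat f$ and
\eqref{eq:unif},
\[
L(f)-L(f^+)\le C\Lambda N^{-1/4}\log^2N .
\]

\paragraph{SNet-1}
We add a propensity head for the purpose of the analysis. Consider the
extensions of $\hat f$ that keep its outcome heads and add a propensity head.
Among them, choose $f$ to minimize
\[
L_W(f)+N^{-1/8}\big(S(f)-S(\hat f)\big)
\]
up to an additive $N^{-1/8}$. Comparison with a constant head gives
$S(f)-S(\hat f)\le CN^{1/8}$. Moreover, $\Err(f)=\Err(\hat f)$. Apply
\eqref{eq:ext} to $f$.

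The network $f^+$, with its own propensity head and the outcome heads of
$\hat f$, is one of the extensions just considered. Hence
\[
L_W(f)-L_W(f^+)\le(\Lambda+1)N^{-1/8}.
\]
The network $f^+$, with its own outcome heads only, competes with $\hat f$ in
the SNet-1 objective. Its size exceeds $S(\hat f)$ by at most
$CN^{1/8}+\Lambda$. By \eqref{eq:unif},
\[
L_Y(f)-L_Y(f^+)\le C\Lambda N^{-1/8}\log^2N .
\]

\paragraph{Conclusion}
In both cases, \eqref{eq:ext} gives
\[
\Err(\hat f)\le24\epsilon^2+C\gamma+Cn\Lambda N^{-1/8}\log^2N .
\]
Since $n\le T$, the last term is at most $\gamma$ for all $N\ge(T/\gamma)^C$,
provided that $C$ is large enough. \qed

\end{document}
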